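# Worst Case Limits of Information Theoretic Criteria for Model Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallummil and Kalyani proposed residual ratio thresholding (RRT) as an alternative to information theoretic criteria (ITC) for order selection in Gaussian linear regression with unknown variance. In their simulations it beat several ITC on sparse regression vectors. This article asks how much of the gap a better penalty could close. With $n$ samples and $p$ nested models, we take the worst error probability over all parameters whose last non-zero coefficient has signal to noise ratio (SNR) at least $\lambda$. We minimize it over all penalties that depend on the order and its residual variance.

Suppose that $p\to\infty$, $p/n$ is bounded away from one and $\sqrt p\ll\lambda=O(p)$. Then the best penalty has error of exact order $p/\lambda^2+p/(\lambda\sqrt n)$, whereas RRT attains $e^{-c\lambda}$. If the penalty may also use the observation energy and a random seed, the order is $p/\lambda^2$, and the error is asymptotic to $4np/((n-p)\lambda^2)$ when $\lambda=o(p)$. These rates are attained by rounding a criterion before minimizing it, while no deterministic penalty is uniformly consistent in this range. For fixed $n$ and $p$, we also find the exact high SNR exponent of the best penalty.

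## I. Introduction

Let $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w$, where the known matrix $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]\in\mathbb R^{n\times p}$ has rank $p$, $2\le p<n$, and $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. Both $\boldsymbol\beta\neq\mathbf 0$ and $\sigma^2>0$ are unknown. Model order selection (MOS) asks for $k_0=\max\{k:\beta_k\ne0\}$, for instance the length of a channel impulse response. The usual method is to minimize a penalized likelihood, and much work has gone into the choice of penalty. This article studies the best that any such choice can achieve.

### A. Notations used

$\mathbf P_k$ is the projection onto the span of $\mathbf x_1,\dots,\mathbf x_k$, with $\mathbf P_0=\mathbf 0$. We put $\sigma_k^2=\|(\mathbf I_n-\mathbf P_k)\mathbf y\|^2/n$, $RR(k)=\sigma_k^2/\sigma_{k-1}^2$ and $\nu_k=(n-k)/2$. Beta, chi square and non-central chi square variables are written $\mathbb B(a,b)$, $\chi^2_m$ and $\chi_m^2(\lambda)$. Two chi square variables in one formula are independent. $\Gamma$ is the Gamma function. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity, and $a\simeq b$ if $a/b\to1$. Positive constants $c,C$ may change from line to line.

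### B. Prior art on MOS

An ITC returns

$$\hat k=\underset{1\le k\le p}{\arg\min}\ \ n\log\sigma_k^2+h(k,\sigma_k^2), \tag{1}$$

with ties going to the smallest index. We distinguish three nested classes of real valued Borel penalties.

- **Deterministic** penalties $h(k)$ include the Akaike and Bayesian criteria (AIC, BIC) [2] and the designed penalties of [3].
- **Ordinary** penalties $h(k,\sigma_k^2)$ form the class written down in [1]. They include the high SNR consistent penalty of [4] that is simulated there.
- **Extended** penalties $h(k,\sigma_k^2,\|\mathbf y\|,U)$ may also use $\|\mathbf y\|$ and an independent uniform variable $U$ on $[0,1]$. They include normalized minimum description length [5], exponentially embedded families [6] and the scale invariant BIC of [7].

Consistency of ITC at a fixed regression vector is well understood, both for large $n$ [8] and at high SNR [4], [6], [7]. Work on minimal penalties [9], [10] shows that penalties below a certain size fail. At a fixed true distribution in an exponential model, penalized likelihood attains the optimal underestimation exponent [11]. Minimax bounds over all order estimators have recently been obtained for Gaussian mixtures [12].

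RRT [1] returns the largest $k$ for which $RR(k)$ is at most the $\alpha/p$ quantile of $\mathbb B(\nu_k,1/2)$. We count it as wrong if there is no such $k$. It is a backward testing procedure of the type that Anderson [13] proved optimal under similarity and symmetry constraints, which ITC need not satisfy. The relevant SNR is

$$\rho=\|(\mathbf I_n-\mathbf P_{k_0-1})\mathbf x_{k_0}\|^2\beta_{k_0}^2/\sigma^2 .$$

Theorem 5 of [1] gives consistency of suitably tuned RRT when $\rho\ge M_1n$ and $\lim k_0/n<1$. The advantage over ITC reported in [1] is empirical and concerns a few particular penalties. We know of no earlier result that determines the worst case error of the best penalty in (1).

### C. Contribution of this article

The *worst case error* of a rule is the supremum of $\mathbb P(\hat k\ne k_0)$ over all $(\boldsymbol\beta,\sigma^2)$ with $\rho\ge\lambda$. Let

$$\mathcal E_{\rm det}\ \ge\ \mathcal E_{\rm ord}\ \ge\ \mathcal E_{\rm ext}$$

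be its infima over the three classes. Penalties may depend on $\mathbf X$ and on $\lambda$, and they need not be monotone or continuous. Let $\mathcal E_{\rm RRT}$ be the infimum for RRT over $\alpha\in(0,1)$.

The main result, Theorem 4, finds the order of all three ITC errors when $p\to\infty$, $p/n$ is bounded away from one and $\sqrt p\ll\lambda=O(p)$. It also gives the sharp constant for $\mathcal E_{\rm ext}$ when $\lambda=o(p)$. Theorem 2 finds their exact exponents in two regimes with stronger signals. The lower bounds turn the advantage observed in [1] into a worst case guarantee against every penalty in these classes. The matching constructions show how far that guarantee can be pushed.

The scale $\sqrt p$ is familiar from chi square testing [14] and residual based stopping [15]. The new points are that an ITC can reach this scale, and that between $\sqrt p$ and $p$ its error must decay polynomially. The lower bounds use cycles of comparisons that cannot all succeed, as in chained Bell inequalities [16]. The construction uses dithered quantization [17] and Kingman's martingale bound [18]. Kharin [19] recently used a dithered threshold grid in a different order selection problem, with the same calculation of a grid crossing probability.

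Section II collects properties of residuals and scores. Section III contains the main results, and Section IV evaluates them at the dimensions used in [1].

## II. Behaviour of residuals and scores

Apply Gram–Schmidt to the columns of $\mathbf X$ and complete the result to an orthonormal basis. The coordinates of $\mathbf y$ are then $\theta_i+\sigma g_i$, with independent standard normal $g_i$. The map $\boldsymbol\beta\mapsto(\theta_1,\dots,\theta_p)$ is a triangular bijection, $\theta_i=0$ for $i>k_0$, and $\rho=\theta_{k_0}^2/\sigma^2$. Hence the errors defined above do not depend on $\mathbf X$. Define

$$N_k=\sum_{i>k}g_i^2,\qquad m_k=\mathbb E\log N_k,\qquad L_k=\log N_k-m_k,\qquad D_k=\log\frac{N_{k-1}}{N_k},$$

$$W_k=L_1-L_k=\sum_{i=2}^k(D_i-\mathbb ED_i),\qquad V_k=\operatorname{Var}W_k,\qquad V=V_p,$$

$$H=\sum_{k=2}^p\frac1{n-k},\qquad \Lambda=\log\Big(1+\frac\lambda n\Big).$$

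**Lemma 1.** Let $1\le j<k\le p$.

a) $L_j,D_{j+1},\dots,D_p$ are independent, and $N_k/N_j\sim\mathbb B(\nu_k,(k-j)/2)$.

b) $\mathbb P(D_k>x)\le e^{-\nu_kx}$. The density of $\chi_1^2/(n-k)$ is at most $\sqrt2$ times that of $D_k$.

c) The density of $L_j$ is unimodal and at most $\sqrt{n/(4\pi)}$. For $k\ge3$, the density of $W_k$ is at most $V_k^{-1/2}$.

If $n\to\infty$ with $p\le\gamma n$ for a fixed $\gamma<1$, the following also hold, uniformly in $j$ and $k$.

d) $(n-k)D_k$ converges to $\chi_1^2$ in law and in all moments. Hence $V_k-V_j\asymp(k-j)/n^2$ and $V\simeq 2(p-1)/(n(n-p))$.

e) $\log\mathbb Ee^{r(W_k-W_j)}$ is at most $3r^2(V_k-V_j)$ for $|r|\le(n-p)/4$. It equals $(1+o(1))r^2(V_k-V_j)/2$ for $r=o(n)$.

f) For each fixed $b>0$, the densities of $\sqrt nL_j$ and $n(W_k-W_j)/\sqrt{k-j}$ are bounded away from zero on $[0,b]$.

The proof is in Appendix A. The next elementary bounds serve as benchmarks. Put

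$$\Psi(x)=\mathbb P\big(\log(1+\chi_1^2(\lambda)/\chi_n^2)\le x\big).$$

**Lemma 2.** For $v>2\log p$, RRT with $\alpha=pe^{-v/2}$ has worst case error at most $pe^{-v/2}+\Psi(v/(n-p))$. Moreover, $\mathcal E_{\rm det}\le pe^{-v/2}+\Psi(vH)$.

*Proof.* We have $-\log RR(k)=D_k$ for $k>k_0$. By stochastic monotonicity, $\mathbb P(-\log RR(k_0)\le x)\le\Psi(x)$. By Lemma 1b, every RRT threshold is at least $e^{-v/(n-p)}$. A union bound gives the first claim.

For the second, take $h(k)=nv\sum_{i=2}^k(n-i)^{-1}$. This ITC is correct whenever $-\log RR(k_0)>vH$ and $D_k\le v/(n-k)$ for all $k>k_0$. ∎

Now put $T_k=\log(n\sigma_k^2)-m_k$. An ordinary ITC minimizes a score $f_k(T_k)$, where the $f_k$ are arbitrary Borel functions. If $k_0=j$, then

$$T_j=\log\sigma^2+L_j,\qquad T_k=T_j-(W_k-W_j)\quad(k>j). \tag{2}$$

We also use the case $\theta_2=\dots=\theta_{p-1}=0$ and $\theta_p=\sigma\mu$, where $\mu\ge\sqrt\lambda$ is a bounded random variable independent of $\mathbf g=(g_i)$. There $T_1-T_p$ equals

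$$A=\log\frac{N_1-g_p^2+(\mu+g_p)^2}{N_p}-(m_1-m_p). \tag{3}$$

Let $t$ be uniform on $[0,M]$. We write $o_M(1)$ for a term that vanishes as $M\to\infty$ with $n,p,\lambda$ fixed. If $Z$ is real and $(Z,Y)$ is independent of $t$, then in total variation

$$d_{TV}\big((t-Z,Y),(t,Y)\big)\le\mathbb E\min(1,|Z|/M). \tag{4}$$

**Lemma 3.** Fix an extended ITC with worst case error $\varepsilon$, and fix the law of $\mu$. For every $M$ there are random functions $f_1,\dots,f_p$ such that, with $t$, $(f_k)$ and $(\mathbf g,\mu)$ independent,

$$\mathbb P\big(\exists k>j:\ f_k(t-W_k+W_j)<f_j(t)\big)\le\varepsilon+o_M(1)\quad(1\le j<p), \tag{5}$$

$$\mathbb P\big(f_1(t)\le f_p(t-A)\big)\le\varepsilon+o_M(1). \tag{6}$$

For an ordinary ITC, the $f_k$ are its own nonrandom scores.

The proof is in Appendix B.

## III. Worst case error of ITC based MOS

Inequality (5) says that the score rarely falls across noise. Inequality (6) says that it must fall across a signal. If several plausible noise increments add up to a plausible signal increment, the two requirements conflict.

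### A. A finite sample lower bound

**Theorem 1.** Let $q_0$ and $q_\lambda$ be the densities of $H\chi_1^2$ and $\log(1+\chi^2_{p-1}(\lambda)/\chi^2_{n-p})$. For all $2\le p<n$ and $\lambda>0$,

$$\mathcal E_{\rm ext}\ge\frac1{\sqrt2\,p}\int_0^\infty\min(q_0,q_\lambda).$$

*Proof.* Call the integral $\omega$. Apply Lemma 3 with $\mu=\sqrt\lambda$, and draw $Y$ independently with density $\min(q_0,q_\lambda)/\omega$. Put

$$Y_k=\frac{Y}{H(n-k)},\qquad t_1=t,\qquad t_k=t_{k-1}-Y_k+\mathbb ED_k .$$

Then $t_p=t-(Y-m_1+m_p)$. Either $f_k(t_k)<f_{k-1}(t_{k-1})$ for some $k$, or $f_1(t_1)\le f_p(t_p)$.

By Lemma 1b, the density of $Y_k$ is at most $\sqrt2/\omega$ times that of $D_k$. By (4) and (5), each of the first $p-1$ events therefore has probability at most $\sqrt2\varepsilon/\omega+o_M(1)$. The density of $Y-m_1+m_p$ is at most $1/\omega$ times that of $A$. By (6), the last event has probability at most $\varepsilon/\omega+o_M(1)$. Letting $M\to\infty$ gives $1\le\sqrt2\,p\,\varepsilon/\omega$. ∎

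### B. High SNR behaviour

**Theorem 2.** Let $\mathcal E$ be any of $\mathcal E_{\rm det}$, $\mathcal E_{\rm ord}$ and $\mathcal E_{\rm ext}$.

a) If $n$ and $p$ are fixed and $\lambda\to\infty$, then

$$\mathcal E=\lambda^{-1/(2H)+o(1)},\qquad \mathcal E_{\rm RRT}\le\lambda^{-(n-p)/2+o(1)}.$$

b) If $\lambda/n\to0$ and $\lambda/(p\log p)\to\infty$, with $p$ fixed or growing, then

$$\mathcal E=\exp\Big(-\frac{(1+o(1))\lambda}{2(1+\sqrt{p-1})^2}\Big),\qquad \mathcal E_{\rm RRT}\le\exp\Big(-\frac{(1+o(1))\lambda}8\Big).$$

The proof is in Appendix C. In both regimes RRT has a strictly better exponent as soon as $p\ge3$, and data dependent penalties do not improve on the exponent of deterministic ones. For weaker signals, data dependence does help.

### C. A rounded ITC

For $0<r<\nu_p$ and $\Delta>0$, define the *rounded ITC* as the smallest minimizer of

$$\Big\lfloor\frac{J_k}{\Delta}+U\Big\rfloor,\qquad J_k=\log\sigma_k^2+c_k,\qquad c_k=\frac1r\log\frac{\Gamma(\nu_k-r)}{\Gamma(\nu_k)}. \tag{7}$$

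Its penalty is this score minus $n\log\sigma_k^2$. The *plain* version sets $U=0$ and is an ordinary ITC. The *dithered* version takes $U$ uniform and is an extended ITC. Let $\mathbb P_{\mathcal O}$ and $\mathbb P_{\mathcal U}$ be the probabilities of overestimation and underestimation.

**Theorem 3.** For all $(\boldsymbol\beta,\sigma^2)$, the dithered version has $\mathbb P_{\mathcal O}\le1/(r\Delta)$. The plain version has

$$\mathbb P_{\mathcal O}\le\frac1r\Big(\frac1\Delta+\sqrt{\frac n{4\pi}}\Big).$$

*Proof.* Let $k_0=j$. The moments of the Beta law give $c_k-c_{k-1}=r^{-1}\log\mathbb Ee^{rD_k}$. Hence $e^{r(J_j-J_k)}$, $k\ge j$, is a martingale with mean one. The maximum $Z=\max_{k\ge j}(J_j-J_k)$ thus satisfies $\mathbb P(Z>x)\le e^{-rx}$ and $\mathbb EZ\le1/r$. By Lemma 1a, $Z$ is independent of $(J_j,U)$.

Overestimation requires the residue of $J_j+U\Delta$ modulo $\Delta$ to be less than $Z$. With dither, this residue has density $1/\Delta$. Without dither, its density is $\sum_iq(x+i\Delta)$, where $q$ is the unimodal density of $J_j$. Each upper level set of $q$ is an interval, and an interval of length $l$ contains at most $l/\Delta+1$ grid points. The sum is therefore at most $1/\Delta+\sup q$, and Lemma 1c completes the proof. ∎

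*Remark 1.* For $r=o(n)$, the penalty per parameter before rounding is $n(c_k-c_{k-1})\simeq n/(n-k)$. This is about half the AIC penalty when $k\ll n$. So small a penalty does not bury a weak coefficient that follows a long run of zeros. Rounding then removes most of the small dips in the score that would cause overestimation.

### D. Large sample behaviour

For fixed $\gamma<1$ and $K<\infty$, consider sequences with

$$p\to\infty,\qquad p\le\gamma n,\qquad \lambda/\sqrt p\to\infty,\qquad\lambda\le Kp. \tag{8}$$

Constants may depend on $\gamma$ and $K$.

**Theorem 4.** Under (8), $\mathcal E_{\rm RRT}\le e^{-c\lambda}$ for large $n$, and the following hold.

a) $\mathcal E_{\rm ext}\asymp p/\lambda^2$. If also $\lambda=o(p)$, then

$$\mathcal E_{\rm ext}\simeq\frac{4np}{(n-p)\lambda^2}.$$

b) $\displaystyle \mathcal E_{\rm ord}\asymp\frac p{\lambda^2}+\frac p{\lambda\sqrt n}$. If also $\lambda=o(\min(p,\sqrt n))$, then $\mathcal E_{\rm ord}\simeq4p/\lambda^2$.

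c) $\liminf\mathcal E_{\rm det}>0$. If also $\lambda=o(p)$, then $\mathcal E_{\rm det}\to1$.

The upper bounds in a) and b) are attained by the dithered and plain versions of (7), with $r$ and $\Delta$ chosen from $n,p,\lambda$.

The proof occupies Appendices D, E and F.

**Corollary 1.** Let $p/n$ converge to a number in $(0,1)$, and let $\lambda=M_1n$ for a fixed $M_1>0$, as in Theorem 5 of [1]. Then

$$\mathcal E_{\rm det}\asymp1,\qquad\mathcal E_{\rm ord}\asymp n^{-1/2},\qquad\mathcal E_{\rm ext}\asymp n^{-1},\qquad\mathcal E_{\rm RRT}\le e^{-cn}.$$

**Corollary 2.** Let $p\to\infty$ and $p\le\gamma n$. Each of $\mathcal E_{\rm ord}$ and $\mathcal E_{\rm ext}$ tends to zero if and only if $\lambda/\sqrt p\to\infty$. For $\mathcal E_{\rm det}\to0$ it is necessary that $\lambda/p\to\infty$. For $\mathcal E_{\rm RRT}\to0$ it is sufficient that $\lambda/\log p\to\infty$.

*Proof.* All four errors are non-increasing in $\lambda$. Sufficiency follows from Theorem 4b and from (9) below, applied at $\min(\lambda,p)$. The claim about $\mathcal E_{\rm det}$ follows from Theorem 4c at $\lambda=Kp$.

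Finally, suppose that $\lambda=O(\sqrt p)$ and $\varepsilon=\mathcal E_{\rm ext}\to0$ along a subsequence. Theorem 4a at the larger SNR $\sqrt p\,\min(\varepsilon^{-1/4},\sqrt p)$ gives $\varepsilon\ge c\sqrt\varepsilon$. This is impossible, since $\varepsilon>0$ by Theorem 1. ∎

### E. Comparison between RRT and ITC

*Remark 2.* RRT does not need to know $\lambda$ to win. Under (8), the choice $\alpha=p^{-2}$ has worst case error $O(p^{-2})$ by Lemma 2 and (9). This is $o(\mathcal E_{\rm ext})$.

*Remark 3.* The lower bounds use only vectors with at most two non-zero $\theta_i$. For orthonormal $\mathbf X$ these are sparse regression vectors, the type on which [1] observed a clear advantage for RRT. The bounds concern the worst case over $\boldsymbol\beta$ and $\sigma^2$. They do not say that RRT is better at every parameter.

*Remark 4.* The lower bounds cannot be extended to penalties that also see $\sigma_{k-1}^2$, as the criterion of [20] does. Indeed, RRT minimizes the score that equals $-k$ when $RR(k)$ is below its threshold and zero otherwise. Penalties that use $\sigma_p^2$ at every $k$ are also outside the classes studied here.

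## IV. Numerical illustration

The table evaluates Theorem 2a at the dimensions used in Experiments 1 and 2 of [1]. An entry $d$ stands for a worst case error $\lambda^{-d+o(1)}$. The entries are computed from the formulas, without simulation.

| $(n,p)$ | Best ITC, $1/(2H)$ | Attainable by RRT, $(n-p)/2$ |
|---|---|---|
| $(10,5)$ | 0.79 | 2.5 |
| $(10,9)$ | 0.18 | 0.5 |
| $(100,30)$ | 1.43 | 35 |
| $(100,60)$ | 0.55 | 20 |

## V. Conclusions and directions of future research

Under (8), no penalty in the three classes matches the worst case error of RRT. Rounding nevertheless improves greatly on deterministic penalties, and it attains the best possible order of error. The leading constant of $\mathcal E_{\rm ord}$ remains open when $\lambda$ is at least of order $\sqrt n$, as does that of $\mathcal E_{\rm ext}$ when $\lambda\asymp p$. The regime $p/n\to1$ is another natural next case.

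## Appendix A: Proof of Lemma 1

a) A sum of independent chi square variables is independent of the Beta distributed share of either term. Thus $N_{k-1}$ and $N_k/N_{k-1}$ are independent functions of $(g_k,N_k)$. Downward induction on $k$ gives the claim.

b) $D_k$ is stochastically smaller than $\log(1+\chi_2^2/\chi^2_{n-k})$, which is exponential with rate $\nu=\nu_k$. The density of $D_k$ is

$$\frac{\Gamma(\nu+1/2)}{\sqrt\pi\,\Gamma(\nu)}\,\frac{e^{-\nu x}}{\sqrt{1-e^{-x}}},$$

and that of $\chi^2_1/(n-k)$ is $\sqrt{\nu/(\pi x)}\,e^{-\nu x}$. Now $1-e^{-x}\le x$, and log-convexity of $\Gamma$ gives

$$\frac{\Gamma(\nu+1/2)}{\Gamma(\nu)}\ge\frac{\nu}{\sqrt{\nu+1/2}}\ge\sqrt{\nu/2}.$$

c) $L_j$ has a log-concave density. Its maximum is $\nu_j^{\nu_j}e^{-\nu_j}/\Gamma(\nu_j)\le\sqrt{\nu_j/(2\pi)}$, by Stirling's bound. The density of $\log(N_j/N_k)$ is proportional to $e^{-\nu_kx}(1-e^{-x})^{(k-j)/2-1}$ on $x>0$. It is decreasing if $k-j=1$ and log-concave otherwise. A log-concave density on the line is bounded by the reciprocal of its standard deviation [21, Lemma 5.5].

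d) Convergence in law follows from $D_k=\log(1+g_k^2/N_k)$. The tail bound in b) gives convergence of moments. Summing $\operatorname{Var}D_k\simeq2/(n-k)^2$ gives the remaining claims.

e) With $\psi=\Gamma'/\Gamma$, the second derivative of $\log\mathbb Ee^{rD_k}$ is

$$\psi'(\nu_k-r)-\psi'(\nu_k-r+1/2)\simeq\frac1{2(\nu_k-r)^2},$$

uniformly for $|r|\le\nu_k/2$. Apply Taylor's formula to each centred increment and sum.

f) Both densities are unimodal. On $[0,b]$, a unimodal density is at least the smaller of the masses of $(-1,0)$ and $(b,b+1)$. By d) and the central limit theorem, every sequence of the variables in question has a subsequence converging to a nondegenerate normal law or a scaled, centred chi square law. Each such limit gives positive mass to both intervals. ∎

## Appendix B: Proof of Lemma 3

Write the scores as $F_k(T_k,\|\mathbf y\|,U)$. Draw $\log\sigma^2$ uniformly from $[0,M]$ and, independently, $\theta_1$ uniformly from $[M',2M']$, where $M'^2\ge\lambda e^M$. For (5) with $j\ge2$, set $\theta_j=\sigma\sqrt\lambda$. For (6), set $\theta_p=\sigma\mu$. All other coordinates are zero. Each of these $p$ mixtures is supported on $\{\rho\ge\lambda\}$, so its error probability is at most $\varepsilon$.

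The variables $T_1,\dots,T_p$ do not involve $\theta_1$. Given everything except $\theta_1$, the ratio $\|\mathbf y\|/M'$ is the image of $\theta_1/M'$ under

$$x\mapsto\sqrt{(x+\sigma g_1/M')^2+n\sigma_1^2/M'^2}.$$

This map tends to the identity in $C^1[1,2]$ as $M'\to\infty$. Hence the total variation distance between the conditional laws of $\|\mathbf y\|$ and $\theta_1$ tends to zero. By dominated convergence, we can choose $M'$ so that replacing $\|\mathbf y\|$ by $\theta_1$ changes each of the $p$ error probabilities by at most $1/M$.

Set $f_k(\cdot)=F_k(\cdot,\theta_1,U)$. When $k_0=j$, the event $\{\exists k>j:f_k(T_k)<f_j(T_j)\}$ forces an error. When $k_0=p$, so does $\{f_1(T_1)\le f_p(T_p)\}$. Substitute (2) and (3), and use (4) to replace $T_j$, respectively $T_1$, by $t$. This gives (5) and (6). ∎

## Appendix C: Proof of Theorem 2

**Part a).** Fix $\delta\in(0,1)$. Then

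$$\Psi((1-\delta)\log\lambda)\le\mathbb P(\chi^2_1(\lambda)\le\lambda/4)+\mathbb P(\chi^2_n\ge\lambda^\delta/4),$$

which decays faster than every power of $\lambda$. Use Lemma 2 with $v=(1-\delta)H^{-1}\log\lambda$ for ITC and $v=(1-\delta)(n-p)\log\lambda$ for RRT. Letting $\delta\to0$ gives the upper bounds.

For the lower bound, condition on $Z=\chi^2_{p-1}(\lambda)$, which lies in $[\lambda/2,2\lambda]$ with probability tending to one. For $x\in[\log\lambda,\log\lambda+1]$, both $Z/(e^x-1)$ and the modulus of its derivative are bounded away from zero and infinity. Changing variables from $\chi^2_{n-p}$ to $x$ shows that $q_\lambda\ge c$ on this interval. There $q_0=\lambda^{-1/(2H)+o(1)}$, and Theorem 1 applies.

**Part b).** Put $v=\lambda/(1+\sqrt{p-1})^2$ and $z_0=\sqrt{(p-1)v}=\sqrt\lambda-\sqrt v$. The assumptions give $v/\log p\to\infty$ and $H\simeq(p-1)/n$.

Use Lemma 2 with $(1-\delta)v$ in place of $v$. We have $\chi^2_n\le(1+\delta)n$ except with probability $e^{-cn}$. In that case, for large $n$, the event defining $\Psi((1-\delta)vH)$ forces $\chi^2_1(\lambda)\le z_0^2$. The latter has probability at most $e^{-v/2}$. This proves the ITC upper bound. The same argument with $v=z_0^2=\lambda/4$ proves the RRT bound.

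For the lower bound, let $B\sim\chi^2_{p-2}$ (zero if $p=2$) and $N\sim\chi^2_{n-p}$ be independent. Put $x(z)=\log(1+(z^2+B)/N)$, and let $\varphi$ be the standard normal density. Concavity of the minimum and a change of variables give

$$\int\min(q_0,q_\lambda)\ge\mathbb E\int_{z_0}^{z_0+1}\min\big\{q_0(x(z))x'(z),\ \varphi(z-\sqrt\lambda)\big\}\,dz .$$

With probability bounded away from zero, $B\le2p$ and $|N-(n-p)|\le n^{2/3}$. On this event, $x(z)\simeq vH$ and $x'(z)\simeq2z_0/n$ throughout the range of integration. Since $q_0(x)=(2\pi Hx)^{-1/2}e^{-x/(2H)}$, both terms in the minimum are $e^{-(1+o(1))v/2}$. Theorem 1 and $\log p=o(v)$ finish the proof. ∎

## Appendix D: Upper bounds in Theorem 4

**RRT.** Let $p\le\gamma n$ and $\lambda\le Kn$. If $c_1$ is small and $v\le c_1\lambda$, then $2n(e^{v/(n-p)}-1)\le\lambda/4$. Therefore

$$\Psi\Big(\frac v{n-p}\Big)\le\mathbb P(\chi_n^2>2n)+\mathbb P(\chi_1^2(\lambda)\le\lambda/4)\le2e^{-c\lambda}. \tag{9}$$

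Lemma 2 with $v=c_1\lambda$ gives $\mathcal E_{\rm RRT}\le e^{-c\lambda}$ whenever $\lambda/\log p\to\infty$.

**The rounded ITC.** From now on assume (8). Then

$$\Lambda\asymp\lambda/n,\qquad V\asymp p/n^2,\qquad \Lambda/V=O(n),\qquad c/\lambda\le V/\Lambda^2\to0 .$$

Put $\Xi(r)=r^{-1}\log\mathbb Ee^{rW_p}$ and fix $\delta\in(0,1/2)$. We first show that, uniformly over $\rho\ge\lambda$,

$$\Delta+\Xi(r)\le(1-2\delta)\Lambda\quad\Longrightarrow\quad\mathbb P_{\mathcal U}=o(V/\Lambda^2). \tag{10}$$

Let $k_0=k\ge2$. There is no underestimation if $J_j-J_k\ge\Delta$ for every $j<k$. This event is increasing in each of the independent variables $(\theta_i+\sigma g_i)^2$, $i\le k$. Its probability is therefore smallest when $\theta_i=0$ for $i<k$ and $\theta_k=\sigma\sqrt\lambda$. In that case $n\sigma_j^2/\sigma^2=N_j+\lambda+2\sqrt\lambda g_k$ for $j<k$.

Except with probability $2e^{-c\lambda}$, we have $g_k\ge-\delta\sqrt\lambda/4$ and $N_1\le(1+\delta/2)n$. These imply $\lambda+2\sqrt\lambda g_k\ge(1-\delta)\lambda N_j/n$ for all $j\geq 1$. Also, by independence and Jensen's inequality,

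$$c_k-c_j-(m_j-m_k)=r^{-1}\log\mathbb Ee^{r(W_k-W_j)}\le\Xi(r).$$

Using concavity of the logarithm, we obtain

$$J_j-J_k\ge W_k-W_j+(1-\delta)\Lambda-\Xi(r)\ge\Delta+\delta\Lambda+W_k-W_j .$$

Take $s=c_2\Lambda/V$ with $c_2$ small. Doob's inequality, with $j$ running downwards, and Lemma 1e give

$$\mathbb P\Big(\max_{j<k}(W_j-W_k)>\delta\Lambda\Big)\le e^{-s\delta\Lambda+3s^2V}\le e^{-c\Lambda^2/V}.$$

This proves (10).

Now take $\delta=1/4$, $\Delta=\Lambda/4$ and $r=c_3\Lambda/V$ with $c_3$ small. Lemma 1e verifies the hypothesis of (10). By Theorem 3, the dithered version has error $O(V/\Lambda^2)=O(p/\lambda^2)$. The plain version has the additional term $O(V\sqrt n/\Lambda)=O(p/(\lambda\sqrt n))$.

If $\lambda=o(p)$, take instead $r=\Lambda/V=o(n)$ and $\Delta=(1/2-3\delta)\Lambda$ with $\delta$ small. Then $\Xi(r)\simeq\Lambda/2$, so (10) applies. Letting $\delta\to0$ gives

$$\mathcal E_{\rm ext}\le(1+o(1))\frac{2V}{\Lambda^2}\simeq\frac{4np}{(n-p)\lambda^2}.$$

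If also $\lambda=o(\sqrt n)$, then $\sqrt n=o(1/\Delta)$, and (8) gives $p/n\to0$. The plain version then has error at most $(4+o(1))p/\lambda^2$. ∎

## Appendix E: Lower bounds in Theorem 4a

The cycle in Theorem 1 has $p$ comparisons. We now build a shorter one by following each noise path to a well chosen point. Two lemmas are needed.

**Lemma 4.** Assume (8) and fix $1<a<b$. For large $n$, there is a law of $\mu$ under which $A$ has density at least $c/\Lambda$ on $[a\Lambda,b\Lambda]$.

*Proof.* Choose $C_1\ge2$ such that $(1+x)^{b+1}\le1+C_1^2x/2$ on $[0,K]$. Let $\mu$ be uniform on $[\sqrt\lambda,C_1\sqrt\lambda]$. Then $z=\mu+g_p$ has density at least $c/\sqrt\lambda$ on that interval.

With $Q=N_1-g_p^2$, write

$$A=\log(1+z^2/Q)+Z,\qquad Z=\log(Q/N_p)-m_1+m_p .$$

The pair $(Q,Z)$ is independent of $z$. Moreover, $Q/n\to1$ in probability and $Z=W_p+\log(Q/N_1)=o_P(\Lambda)$. Thus, with probability tending to one, the increasing map $z\mapsto A$ on $[\sqrt\lambda,C_1\sqrt\lambda]$ covers $[a\Lambda,b\Lambda]$ and has derivative at most $C\sqrt\lambda/n$. The conditional density of $A$ there is at least $cn/\lambda\asymp1/\Lambda$. ∎

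A *relay* is defined as follows. For each $j<p$, let $W^{(j)}=(W^{(j)}_k)_{k>j}$ have the law of $(W_k-W_j)_{k>j}$ conditioned on some event of probability at least $\eta$. These paths are independent. Let $\kappa_j\in\{j+1,\dots,p\}$ be any measurable function of the whole path $W^{(j)}$. Start at $j_0=1$ and set $j_{i+1}=\kappa_{j_i}$ until $j_R=p$. The total *gain* of the relay is

$$G=\sum_{i<R}W^{(j_i)}_{j_{i+1}} .$$

**Lemma 5.** Suppose that, on an interval $I$, the density of $G$ is at most $\zeta$ times that of $A$. Then, for every positive integer $R_0$,

$$\mathbb P(G\in I,\ R\le R_0)\le(R_0/\eta+\zeta)\,\mathcal E_{\rm ext}.$$

*Proof.* Take $t$ and $(f_k)$ from Lemma 3, independent of the relay. For $j<p$, let $\mathcal V_j$ be the event that one of the first $R_0$ steps starts at $j$. Let $G_j$ be the gain accumulated on arrival at $j$, or zero if $j$ is skipped. Both depend only on $W^{(1)},\dots,W^{(j-1)}$. Say that the step from $j$ fails if

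$$f_{\kappa_j}\big(t-G_j-W^{(j)}_{\kappa_j}\big)<f_j(t-G_j).$$

By (4), we may replace $t-G_j$ by $t$ at a cost $o_M(1)$. The resulting event is independent of $\mathcal V_j$. Since (5) covers all later indices at once, it applies however $\kappa_j$ is chosen. Hence

$$\mathbb P(\mathcal V_j\text{ occurs and the step from }j\text{ fails})\le\mathbb P(\mathcal V_j)\,\varepsilon/\eta+o_M(1).$$

Also $\sum_j\mathbb P(\mathcal V_j)\le R_0$. If $R\le R_0$ and no step fails, then $f_1(t)\le f_p(t-G)$. By (6), this occurs together with $G\in I$ with probability at most $\zeta\varepsilon+o_M(1)$. Let $M\to\infty$ and take the infimum over extended ITC. ∎

In both relays below, the first step is unconditioned and goes to a fixed index $j_1$ with $V_{j_1}\asymp V$. Its gain is $o_P(\Lambda)$ and is independent of the later steps. By Lemma 1c, $G$ then has density $O(V^{-1/2})$. On any interval allowed by Lemma 4, we may therefore take

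$$\zeta=O(\Lambda/\sqrt V)=o(\Lambda^2/V). \tag{11}$$

By passing to subsequences, it suffices to treat two cases.

**Case 1: $\lambda\asymp p$.** Let $j_1=\lceil p/2\rceil$. For $j\ge j_1$, take $\kappa_j=j+1$ and condition on $6K\le nW^{(j)}_{j+1}\le7K$. Lemma 1d gives $\eta\ge c$. Since $\Lambda\le Kp/n$ and $\Lambda\asymp p/n$, there is a constant $b$ with $\mathbb P(2\Lambda\le G\le b\Lambda)\to1$. Lemma 5 with $R_0=p$ gives $\mathcal E_{\rm ext}\ge c/p\asymp p/\lambda^2$.

**Case 2: $\lambda=o(p)$.** Let $\mathsf B$ be a standard Brownian motion. Let $\tau_S$ be the almost surely unique maximizer of $\mathsf B(s)-s$ on $[0,S]$. Put $a_S=\mathbb E\tau_S$ and $b_S=\mathbb E\mathsf B(\tau_S)$.

For $x>0$, the variable $\sup_{s\ge0}(\mathsf B(s)-xs)$ is exponential with mean $1/(2x)$. Evaluating at $s=\tau_\infty$ gives

$$\frac1{2x}\ge\frac12-(x-1)\,\mathbb E\tau_\infty .$$

Letting $x\to1$ from both sides yields $\mathbb E\tau_\infty=1/2$, and hence $\mathbb E\mathsf B(\tau_\infty)=1$. Both $\tau_S$ and $\mathsf B(\tau_S)$ are non-decreasing in $S$, so

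$$a_S\to1/2,\qquad b_S\to1\qquad(S\to\infty). \tag{12}$$

Fix $S>0$ and a small $\delta>0$. Let $j_1$ be the first index with $V_{j_1}\ge\delta V$, and put

$$u=\frac{(1-\delta)b_SV}{(1+2\delta)a_S\Lambda},\qquad R^*=\frac{(1-\delta)V}{a_Su^2}=\frac{(1+2\delta)^2a_S}{(1-\delta)b_S^2}\cdot\frac{\Lambda^2}V .$$

Then $nu\asymp p/\lambda\to\infty$ and $R^*\to\infty$. We use no conditioning, so $\eta=1$.

Call the step from $j\ge j_1$ *regular* if $V-V_j\ge Su^2$. For a regular step, let $\kappa_j$ maximize

$$\frac{W_k^{(j)}}u-\frac{V_k-V_j}{u^2}\qquad\text{over }k>j\text{ with }V_k-V_j\le Su^2 .$$

From any other $j>1$, go directly to $p$. The relay takes at most one such final step, and its gain is $O_P(u)=o_P(\Lambda)$.

The invariance principle [22] states that partial sums of independent centred variables satisfying Lindeberg's condition, indexed by cumulative variance, converge to Brownian motion. It applies to $W^{(j)}/u$ along every sequence of regular starting indices. Indeed, by Lemma 1d, the fourth moments of the increments in the window sum to $O((nu)^{-2})$.

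Uniqueness of $\tau_S$ now shows that the scaled duration and gain,

$$\Big(\frac{V_{\kappa_j}-V_j}{u^2},\ \frac{W^{(j)}_{\kappa_j}}u\Big),$$

converge in law to $(\tau_S,\mathsf B(\tau_S))$. The first coordinate is at most $S$. The second has second moment at most $4S$, by Doob's inequality. Their means therefore converge to $(a_S,b_S)$, uniformly in $j$.

List these pairs along the relay, and continue the list with the constant pair $(a_S,b_S)$ after the last regular step. Given the earlier entries, each entry has mean $(a_S,b_S)+o(1)$ and bounded second moment. By the martingale maximal inequality, the sum of the first $i$ entries is $i(a_S,b_S)+o_P(R^*)$, uniformly for $i\le2R^*$.

The total scaled duration of the regular steps is within $S$ of $(V-V_{j_1})/u^2\simeq a_SR^*$. Consequently,

$$R=(1+o_P(1))R^*,\qquad G=(1+o_P(1))R^*b_Su=(1+2\delta+o_P(1))\Lambda .$$

Apply Lemma 5 and (11) with $I=[(1+\delta)\Lambda,(1+3\delta)\Lambda]$ and $R_0=\lceil(1+\delta)R^*\rceil$. This gives

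$$\liminf\frac{\Lambda^2}V\,\mathcal E_{\rm ext}\ge\frac{(1-\delta)b_S^2}{(1+\delta)(1+2\delta)^2a_S}.$$

By (12), the right side tends to $2$ as $\delta\to0$ and $S\to\infty$. This matches Appendix D. ∎

## Appendix F: Lower bounds in Theorem 4b and 4c

**Ordinary penalties.** Since $\mathcal E_{\rm ord}\ge\mathcal E_{\rm ext}$, it remains to prove $\mathcal E_{\rm ord}\ge cp/(\lambda\sqrt n)$. Fix nonrandom scores $f_k$ with worst case error $\varepsilon$. Put

$$\ell=\lceil p^2/\lambda^2\rceil,\qquad R=\lfloor(p-1)/\ell\rfloor,\qquad w=\sqrt\ell/n .$$

Under (8), $R\to\infty$, $Rw\asymp\Lambda$ and $w\sqrt n\asymp p/(\lambda\sqrt n)\to0$. Choose indices $1=j_0<\dots<j_R=p$ with gaps in $[\ell,2\ell]$. Choose a fixed positive integer $b$ with $bRw\ge2\Lambda$.

For each integer $i$, let $I_i=[iw,(i+1)w)$, and let $\bar f_k(i)$ be a median of $f_k$ under the uniform law on $I_i$. There are two possibilities.

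First, suppose that $\bar f_k(i-d)<\bar f_j(i)$ for some consecutive chosen indices $j<k$, some $i$ and some $d\in\{b,\dots,2b\}$. Take $\log\sigma^2=iw$, and let $\theta_j=\sigma\sqrt\lambda$ be the only non-zero coordinate. By (2) and Lemma 1a and 1f, $(T_j,T_k)$ has density at least $c\sqrt n/w$ on $I_i\times I_{i-d}$. On at least a quarter of this square,

$$f_k(T_k)\le\bar f_k(i-d)<\bar f_j(i)\le f_j(T_j).$$

Hence $\varepsilon\ge cw\sqrt n$, as required.

Otherwise, chaining the $R$ opposite inequalities gives $\bar f_1(i)\le\bar f_p(i-d)$ for every $i$ and every integer $d\in[bR,2bR]$. Thus $f_1(x)\le f_p(x')$ on at least a quarter of each such square $I_i\times I_{i-d}$.

For large $n$, the differences $x-x'$ on these squares lie in $[3\Lambda/2,C\Lambda]$. Choose $\mu$ by Lemma 4. Then $(t,t-A)$ has density at least $c/(M\Lambda)$ on each of the squares with $I_i\subset[0,M]$. There are at least $\lfloor M/w\rfloor bR$ of them. Letting $M\to\infty$ in (6) gives $\varepsilon\ge cbRw/\Lambda\ge c$, which is stronger than required.

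**Deterministic penalties.** The scores can be written as $T_k+e_k$ with constants $e_k$. Suppose that, along a subsequence, the worst case error is bounded away from one. If $\theta_k=\sigma\sqrt\lambda$ is the only non-zero coordinate and $k\ge2$, then

$$T_1-T_k=W_k+\log\Big(1+\frac{\lambda+2\sqrt\lambda g_k}{N_1}\Big)=(1+o_P(1))\Lambda,$$

uniformly in $k$. Correct selection requires $T_1-T_k>e_k-e_1$. Hence, for large $n$, $e_k-e_1\le2\Lambda$ for every $k$.

Let $j$ maximize $e_k-4\Lambda k/p$. Comparison with $k=1$ gives $j\le p/2+1$. When $k_0=j$, correct selection requires

$$W_k-W_j\le e_k-e_j\le\frac{4\lambda(k-j)}{np}\qquad\text{for all }k>j. \tag{13}$$

By Lemma 1d, the inequality for $k=j+1$ fails with probability bounded away from zero. This proves $\liminf\mathcal E_{\rm det}>0$.

If $\lambda=o(p)$, choose integers $l\to\infty$ with $l\le p/4$ and $\lambda\sqrt l/p\to0$. Then (13) forces

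$$\max_{j<k\le j+l}\frac{n(W_k-W_j)}{\sqrt l}\le\frac{4\lambda\sqrt l}p\to0 .$$

By the invariance principle, this event has probability tending to zero, because a Brownian maximum is almost surely positive. That contradicts the supposition, so $\mathcal E_{\rm det}\to1$. ∎

## References

[1] S. Kallummil and S. Kalyani, "Residual ratio thresholding for model order selection," arXiv:1805.02229, 2018.

[2] P. Stoica and Y. Selén, "Model-order selection: A review of information criterion rules," *IEEE Signal Process. Mag.*, vol. 21, no. 4, 2004.

[3] A. Mariani, A. Giorgetti and M. Chiani, "Model order selection based on information theoretic criteria: Design of the penalty," *IEEE Trans. Signal Process.*, vol. 63, no. 11, 2015.

[4] S. Kallummil and S. Kalyani, "High SNR consistent linear model order selection and subset selection," *IEEE Trans. Signal Process.*, vol. 64, no. 16, 2016.

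[5] J. Rissanen, "MDL denoising," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, 2000.

[6] Q. Ding and S. Kay, "Inconsistency of the MDL: On the performance of model order selection criteria with increasing signal-to-noise ratio," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[7] P. B. Gohain and M. Jansson, "Scale-invariant and consistent Bayesian information criterion for order selection in linear regression models," *Signal Processing*, vol. 196, 2022.

[8] R. Nishii, "Maximum likelihood principle and model selection when the true model is unspecified," *J. Multivariate Anal.*, vol. 27, no. 2, 1988.

[9] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probab. Theory Related Fields*, vol. 138, 2007.

[10] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013.

[11] A. Chambaz, "Testing the order of a model," *Ann. Statist.*, vol. 34, no. 3, 2006.

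[12] E. Gassiat and Z. Naulet, "Minimax estimation of the order of separated Gaussian location mixtures," arXiv:2612.04129, 2026.

[13] T. W. Anderson, "The choice of the degree of a polynomial regression as a multiple decision problem," *Ann. Math. Statist.*, vol. 33, no. 1, 1962.

[14] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, vol. 8, no. 5, 2002.

[15] G. Blanchard, M. Hoffmann and M. Reiß, "Early stopping for statistical inverse problems via truncated SVD estimation," *Electron. J. Stat.*, vol. 12, 2018.

[16] S. L. Braunstein and C. M. Caves, "Wringing out better Bell inequalities," *Ann. Physics*, vol. 202, 1990.

[17] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, no. 4, 1964.

[18] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

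[19] A. Kharin, "Robust model order selection via dithered differential step-down thresholding," arXiv:2608.29868, 2026.

[20] P. Stoica and P. Babu, "Model order estimation via penalizing adaptively the likelihood (PAL)," *Signal Processing*, vol. 93, no. 11, 2013.

[21] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, no. 3, 2007.

[22] Yu. V. Prokhorov, "Convergence of random processes and limit theorems in probability theory," *Theory Probab. Appl.*, vol. 1, no. 2, 1956.
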